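# Straight Lines in the DiDi Metric: Characterizing Exact Classifiers Using a Beltrami Theorem Without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative dimensionality reduction (DiDi) measures the distance between two inputs by the least change of a classifier's prediction along a path joining them. DeepView defines this metric without gradients and computes it along the straight segment. We ask for which classifiers the computed quantity equals the defined one, and we answer this for all continuous classifiers for which it is finite. Either the classifier is constant along a family of hyperplanes, or its Fisher geometry is pulled back by a projective map from a space of constant curvature. The Euclidean regularization has no influence on the answer. This extends Beltrami's theorem, previously known for continuous nondegenerate Riemannian metrics, to the lengths induced by arbitrary continuous maps. For a ReLU network on $\mathbb R^D$, the computed quantity violates the triangle inequality unless the prediction depends on a single linear feature. For softmax regression with $K$ classes, its worst-case approximation factor is exactly $K-1$.

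## 1 Introduction

A scatter plot can explain a classifier only if the distances behind it reflect what the classifier does. DeepView, due to Schulz, Hinder and Hammer [16], obtains such distances by charging each path in input space for the change of prediction along it, and adding a multiple of its Euclidean length. The DiDi metric is the infimum of this cost. Paths are used so that the metric can tell apart different components of a decision region. The definition needs no derivatives, and thus applies to rough classifiers.

The infimum itself is never computed. Following [12], DeepView evaluates the cost of the straight segment and passes the result to UMAP as a distance. This is understood to be an approximation. Yet, to our knowledge, it has not been asked which classifiers make it exact, or whether the result is a metric at all. One might hope that enough Euclidean regularization straightens the shortest paths, or that rough classifiers have room for both straight shortest paths and a rich geometry.

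We show that neither is the case. (i) We determine all continuous classifiers for which the straight-line formula is finite and exact. They form two families, independent of the regularization. (ii) For ReLU networks, we show that the triangle inequality alone forces the first and simpler family. (iii) For softmax regression, we determine the worst-case error of the formula.

## 2 Related Work

The Fisher metric on the data space goes back to Kaski, Sinkkonen and Peltonen [7], and its straight-line approximation was evaluated empirically in [12]. Nielsen [10] surveys bounds on Fisher–Rao distances obtained from explicit curves. Sharon and Kuhnle [17] show that linear interpolation of *probabilities* loses at most the factor $\pi/(2\sqrt2)$. Our Theorem 3 treats linear interpolation of *logits*.

Describing metrics whose shortest paths are straight is Hilbert's fourth problem [11]. Beltrami proved that smooth Riemannian solutions have constant curvature. The strongest version known to us, due to Hartman and Wintner and found again by Pogorelov [15], assumes a continuous, positive definite metric tensor; see [11, Remark 2.3]. It does not cover ReLU networks, whose Fisher tensor is discontinuous and usually degenerate. For a general continuous classifier, lengths need not be given by any tensor.

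Pogorelov [14], Ambartzumian [2] and Alexander [1] represented continuous planar solutions by measures on lines, and we use Pogorelov's smoothing method. Petrunin [13, Proposition 1.7] showed that a normed space with a length-preserving map to Euclidean space is Euclidean. His proof uses Rademacher's theorem, which is not available here. Our substitute builds coordinates from two transversal families of curves, an idea familiar from analysis on metric spaces [4]. The quadrangle argument in Lemma 3 goes back to von Staudt, and the final algebraic step in Lemma 4 follows the usual proofs of Beltrami's theorem; compare [8].

## 3 Exactness: when the straight line is a shortest path

Let $S\subset\mathbb R^D$ be open and convex, with $D\ge2$. A classifier $f$ maps $S$ to probability vectors on $K\ge2$ classes. For a continuous path $\gamma$ in $S$, write $|\gamma|$ for its Euclidean length, and $\Lambda(\gamma)$ for the length of $f\circ\gamma$ in the Jensen–Shannon metric $\sqrt{D_{\rm JS}}$ [6]. The path is rectifiable if $|\gamma|<\infty$.

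Put $\rho(x,y)=\Lambda([x,y])$. The DiDi metric of [16] and its straight-line version are

$$
d_\lambda(x,y)=\inf_{\gamma:x\to y}\big\{(1-\lambda)\Lambda(\gamma)+\lambda|\gamma|\big\},
\qquad
\bar d_\lambda(x,y)=(1-\lambda)\rho(x,y)+\lambda|x-y|.
$$

For continuous $f$, the sums that DeepView evaluates at $n$ equidistant points converge to $\bar d_\lambda$ as $n\to\infty$.

**Definition 1.** A classifier is *admissible* if it is continuous and $\rho$ is finite. An admissible classifier is *exact at* $\lambda$ if $\bar d_\lambda=d_\lambda$ on $S\times S$. It is *straight* if $\Lambda(\gamma)\ge\rho(x,y)$ for every rectifiable path $\gamma$ from any $x$ to any $y$.

### 3.1 Two families of exact classifiers

The first family varies in only one direction at a time.

**Definition 2.** A classifier is *laminar* if through every point at which it is not locally constant there passes a hyperplane $H$ such that $f$ is constant on $H\cap S$.

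For the second family, represent the $r$-dimensional space of constant curvature $\kappa$ as

$$M_\kappa=\{(t,y)\in\mathbb R\times\mathbb R^r:t^2+\kappa|y|^2=1\},$$

with $t>0$ if $\kappa\le0$. Its metric is $|dy|^2+dt^2/\kappa$, with the last term omitted if $\kappa=0$. Place the origin in $S$. Let $A:\mathbb R^D\to\mathbb R^r$ be linear and onto, and let $\beta$ be a linear form such that

$$Q(x)=(1+\beta(x))^2+\kappa|Ax|^2>0\quad\text{on }S.$$

The map $\Pi(x)=(1+\beta(x),Ax)/\sqrt{Q(x)}$ is an affine map followed by central projection. It therefore sends segments to minimizing geodesics of $M_\kappa$. It pulls the length element back to

$$
F(x,v)=\frac{\sqrt{\,|(1+\beta(x))Av-\beta(v)Ax|^2+\kappa|Ax\wedge Av|^2\,}}{Q(x)}. \tag{1}
$$

**Definition 3.** A classifier is *Cayley–Klein* if there are such data, with $r\ge2$, for which $\Lambda(\gamma)$ is the length of $\Pi\circ\gamma$ for every rectifiable $\gamma$.

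All three signs of $\kappa$ occur, as Lemma 1 below shows.

- For a nowhere vanishing affine map $X$ whose values span at least three dimensions, $f_k=X_k^2/|X|^2$ has $\kappa=2$.
- The classifier $T_r(y)=\frac1r(\cos^2y_i,\sin^2y_i)_{i\le r}$ multiplies Euclidean lengths by $1/\sqrt{2r}$, so it has $\kappa=0$.
- Composing $T_3$ with a piece of the pseudosphere in $\mathbb R^3$, parametrized by Klein coordinates, gives $\kappa<0$.

Our main result says that there are no other exact classifiers.

**Theorem 1.** *For an admissible classifier $f$ the following are equivalent:*

*(a) $f$ is exact at some $\lambda\in(0,1)$;*

*(b) $f$ is exact at every $\lambda\in(0,1)$;*

*(c) $f$ is laminar or Cayley–Klein.*

*Exactness at $\lambda=0$ also implies (c). In the Cayley–Klein case, $r\le K-1$.*

In the laminar case, the prediction varies only across flat walls. In the Cayley–Klein case, the decision boundaries may be complicated, but $M_\kappa$ looks the same at every point, so its geometry does not single them out. Exactness also excludes the pockets that DeepView is used to look for.

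**Corollary 1.** *Let $f$ be exact at some $\lambda\in[0,1)$.*

*(i) If $D\ge K$, no decision region $\{f_k>\max_{j\ne k}f_j\}$ has a component with compact closure in $S$.*

*(ii) If $S=\mathbb R^D$, then $f$ depends on at most $K-1$ linear features. Either it depends on one feature, or $\rho(x,y)=|A(x-y)|$, or $\rho(x,y)$ is a constant multiple of the angle between $X(x)$ and $X(y)$ for an affine map $X$.*

The proof of Theorem 1 has four steps.

1. Remove the regularization and represent $\rho$, in each plane, by a measure on lines (Section 4.1).
2. Show that wherever these lines cross, their directions are distributed as in a Euclidean plane (Section 4.2).
3. Deduce that the measure has a density, and identify it (Section 4.2).
4. Combine the planes through one point.

All proofs are in the appendix.

## 4 Fisher geometry without derivatives

Put $\phi=\sqrt{f/2}$, taken coordinatewise. The next lemma extends the identification of Jensen–Shannon and Fisher lengths in [5, 16] to continuous classifiers.

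**Lemma 1.** *If $f$ is continuous, then $\Lambda(\gamma)$ is the Euclidean length of $\phi\circ\gamma$.*

Apart from the bound on $r$, the proof of Theorem 1 uses only that $\phi$ is a continuous map to Euclidean space which gives segments finite length. Every continuous Riemannian metric is locally induced by such a map [9]. Thus the result contains the theorem of Hartman, Wintner and Pogorelov.

An example shows what is new in this generality. Let $c_1,c_2$ be the Cantor functions of the middle-third and middle-half Cantor sets, and let $f(x)=T_2(c_1(x_1),c_2(x_2))$. Its derivative vanishes almost everywhere. The two Cantor measures have different dimensions, so they remain mutually singular under affine changes of variable. Hence

$$\rho(x,y)=\tfrac12|c_1(x_1)-c_1(y_1)|+\tfrac12|c_2(x_2)-c_2(y_2)|,$$

and no polygonal path beats a segment. However, a monotone path from $(0,0)$ to $(1,1)$ inside $\{c_1(x_1)=c_2(x_2)\}$ has $\Lambda=1/\sqrt2<1$. The proof must therefore find curved shortcuts whose gain occurs on a Lebesgue null set.

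### 4.1 Removing the regularization

Adding a Euclidean term can repair the triangle inequality of a general dissimilarity. For $\rho$ it never does.

**Lemma 2.** *Let $f$ be admissible, and let $\bar d_\lambda$ satisfy the triangle inequality for one $\lambda\in[0,1)$. Then $\rho$ is a continuous pseudometric. In each affine plane there is a Radon measure $\mu$ on the lines meeting $S$ such that*

$$\rho(x,y)=\mu\{\text{lines meeting }[x,y]\}. \tag{2}$$

*The lines through any one point of $S$ have measure zero. If moreover $f$ is exact at $\lambda$, then $f$ is straight.*

### 4.2 Recovering angles from crossing lines

Let $D=2$ and $e_\theta=(\cos\theta,\sin\theta)$. For a line $\ell$, let $[\ell]$ be the open set of other lines that cross it inside $S$. Describe such a line by its crossing point $x$ and direction $\theta\in[0,\pi)$, and disintegrate:

$$\mu|_{[\ell]}=m_\ell(dx)\,\nu_{\ell,x}(d\theta).$$

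By (2), $m_\ell$ is $\rho$-length on $\ell$. At this stage both $m_\ell$ and the probability measures $\nu_{\ell,x}$ might be singular.

**Lemma 3.** *Let $D=2$ and let $f$ be straight. For $\mu$-almost every line $\ell$, with unit direction $v$, and $m_\ell$-almost every $x$, there is a positive definite quadratic form $q$ such that*

$$\nu_{\ell,x}(d\theta)=|\det(v,e_\theta)|\,q(e_\theta)^{-3/2}\,d\theta. \tag{3}$$

So the lines leaving $\ell$ fan out smoothly, however singular their starting points are. They meet any second line in an absolutely continuous distribution. This supplies the regularity that we did not assume.

**Lemma 4.** *Let $D=2$ and let $f$ be straight. Either $f$ is laminar, or, for any choice of origin in $S$, $\rho$ is the length of segments for a length element (1) with $r=2$.*

## 5 Applications

### 5.1 Networks with a softmax output

In the Cantor example, $\bar d_\lambda$ satisfies the triangle inequality without being exact. This cannot happen for the usual architectures.

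**Theorem 2.** *Let $f=\operatorname{softmax}\circ z$, where $z$ is either $C^1$ or continuous and piecewise affine with finitely many polyhedral pieces. Suppose that $\bar d_\lambda$ satisfies the triangle inequality for some $\lambda\in[0,1)$. Then $f$ is laminar or Cayley–Klein. If $z$ is piecewise affine, then $f$ is laminar.*

This covers ReLU networks with convolutions, pooling and skip connections. Unless such a network is laminar, each $\lambda<1$ admits three inputs that violate the triangle inequality. The violation is strict, so it persists in the $n$-point formula for all large $n$.

There is no uniform bound on the error, even with two hidden units. Take the binary classifier with logit $R(\max(x_1,0)+\max(x_2,0))$ and the points $\pm(1,-1)/R$. A level curve of length $O(1/R)$ joins them, whereas $\rho$ is positive and independent of $R$. Thus $\bar d_\lambda/d_\lambda\to\infty$ as $R\to\infty$, for every fixed $\lambda\in(0,1)$.

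### 5.2 Softmax regression

Without hidden layers, the number of classes controls the error.

**Theorem 3.** *If $f(x)=\operatorname{softmax}(Wx+b)$, then $d_\lambda\le\bar d_\lambda\le(K-1)d_\lambda$. For each $K$ and each $\lambda\in[0,1)$, no smaller constant holds for all such classifiers.*

## 6 Conclusion

Among admissible classifiers, the straight-line formula computes the DiDi metric exactly for the laminar and the Cayley–Klein ones, and for no others. For every non-laminar ReLU network it is a dissimilarity that fails the triangle inequality. These statements concern all inputs in a convex domain. They do not say how often a violation occurs in a given data set, or how much it affects a plot.

Continuity cannot be omitted from Theorem 1. Give four different hard labels to the sectors $j\pi/2\le\theta<(j+1)\pi/2$ of the punctured plane, and a fifth to the origin. Every segment then makes the least possible number of label changes, although the classifier belongs to neither family. We leave the classification of discontinuous exact classifiers open.

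## A Appendix: Proofs

### Proof of Lemma 1

Taylor expansion and homogeneity give

$$D_{\rm JS}(p\|q)=\sum_k\tfrac12(\sqrt{p_k}-\sqrt{q_k})^2\,\omega(p_k/q_k),$$

where $\omega$ is continuous and positive on $[0,\infty]$, with $\omega(1)=1$ and $\omega(0)=\omega(\infty)=\log2$. Terms with $p_k=q_k=0$ are zero. Hence the two lengths are finite together.

If they are finite, parametrize the curve $\phi\circ\gamma$ by arc length, and consider an interior time of differentiability. For a positive coordinate, the factor $\omega$ tends to $1$. A vanishing coordinate is at a minimum and has derivative zero. So the two metric speeds agree almost everywhere, and integration proves the claim. ∎

### Proof of Lemma 2

Put $c=\lambda/(1-\lambda)$ and $d(x,y)=\rho(x,y)+c|x-y|$. This is a pseudometric that is additive along segments.

**Continuity.** For $z\in[a,b]$, adding the triangle inequalities through $a$ and through $b$ gives

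$$2d(x,z)\le d(x,a)+d(x,b)+d(a,b)\le2d(x,a)+2d(x,b).$$

By induction, $d(x,z)\le\sum_i d(x,a_i)$ on the convex hull of finitely many points $a_i$. Take the $2D$ points at distance $\varepsilon$ from $x$ along the coordinate axes. The sum tends to zero with $\varepsilon$, because length along a continuous curve of finite length is continuous. Hence $d$ and $\rho$ are continuous.

**Smoothing.** Restrict to a plane, so that $D=2$. We use the slicing theorem [3, Theorem 3.103]: for a unit vector $v$, the variation $|D_v\phi|$ of the distributional derivative is the integral of the one-dimensional variations of $\phi$ over the lines parallel to $v$. Since $\rho$ is locally bounded, $|D_v\phi|$ is a Radon measure. Since $D_v\phi$ is linear in $v$, this measure is subadditive and absolutely homogeneous in $v$.

Fix an open convex set $S'$ with compact closure in $S$. Let $\eta$ and $\zeta$ be nonnegative mollifiers of small support on $\mathbb R^2$ and $\mathbb R$, and let $R_\alpha$ be rotation by $\alpha$. On $S'$ define

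$$\tilde F(x,v)=\int\zeta(\alpha)\,\big(\eta*|D_{R_\alpha v}\phi|\big)(R_\alpha x)\,d\alpha .$$

This is a seminorm in $v$. For $v=e_\theta$, substituting $\alpha'=\alpha+\theta$ shows that it is smooth in $(x,\theta)$. By slicing, the $\tilde F$-length $\tilde\rho(x,y)$ of a segment is an average of $\rho$ over small rigid motions of that segment.

Thus $\tilde\rho(x,y)+c|x-y|$ satisfies the triangle inequality. Segments minimize $\int(\tilde F(\gamma,\dot\gamma)+c|\dot\gamma|)$ among polygonal paths, hence among $C^1$ paths. They are stationary for the Euclidean term, so they are stationary for $\tilde F$ alone. Regarding $\tilde F$ as a function of $(x,\theta)$, the Euler–Lagrange equation reads

$$e_\theta\cdot\nabla_x\tilde F_\theta=e_{\theta+\pi/2}\cdot\nabla_x\tilde F.$$

Differentiating in $\theta$ gives $e_\theta\cdot\nabla_x(\tilde F+\tilde F_{\theta\theta})=0$. So $\tilde h=\frac12(\tilde F+\tilde F_{\theta\theta})$ depends only on the line $x+\mathbb Re_\theta$. It is nonnegative by convexity in $v$. Integration by parts gives

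$$\tilde F(x,v)=\int_0^\pi|\det(v,e_\theta)|\,\tilde h(x+\mathbb Re_\theta)\,d\theta. \tag{4}$$

With the line coordinate $p=\det(x,e_\theta)$, this says that the measure $\tilde h\,d\theta\,dp$ represents $\tilde\rho$ as in (2).

**Passing to the limit.** Shrink the mollifiers and let $S'$ exhaust $S$. Then $\tilde\rho\to\rho$ locally uniformly. The mass of the lines meeting a compact convex polygon is half its $\tilde\rho$-perimeter. Hence a subsequence of the measures converges vaguely to a Radon measure $\mu$.

Small triangles around a point show that the lines through that point are $\mu$-null. The lines meeting $[x,y]$ form a compact set whose boundary consists of lines through $x$ or $y$, so (2) follows. A line meeting one side of a triangle meets another side. Therefore (2) gives the triangle inequality for $\rho$.

**Straightness.** Suppose $f$ is exact at $\lambda$. For a rectifiable path $\gamma$ from $x$ to $y$ with partition points $x_i$,

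$$\Lambda(\gamma)+c|\gamma|\ge\sum_i d(x_{i-1},x_i)\ge\rho(x,y)+c\sum_i|x_i-x_{i-1}|.$$

Take the supremum over partitions and subtract $c|\gamma|$. ∎

### Proof of Lemma 3

A *crossing* is an ordered pair $(\ell,k)$ with $k\in[\ell]$. "Almost every crossing" refers to $\mu\otimes\mu$. Orient the lines measurably, and write $v,w$ for the unit directions of $\ell,k$ and $x$ for their common point. Given $\ell$, the point $x$ is distributed according to $m_\ell$. Given $(\ell,x)$, the direction of $k$ has law $\nu_{\ell,x}$. It therefore suffices to prove (3) at almost every crossing.

Write $\angle(v,e)$ for the shorter closed arc between two directions. A line has direction in an arc if one of its two unit directions lies there.

**Step 1: test functions.** Choose a countable, dense, symmetric set $\Theta$ of unit vectors such that the lines parallel to each are $\mu$-null. For $e\in\Theta$, let $\chi_{k,e}$ indicate the side of the line $k$ into which $e$ points. Define $u_e$, up to a constant, by

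$$u_e(y)-u_e(x)=\int\big(\chi_{k,e}(y)-\chi_{k,e}(x)\big)\,d\mu(k).$$

By (2), $u_e$ is 1-Lipschitz for $\rho$, and

$$u_e(y)-u_e(x)=\rho(x,y)-2\mu\{\text{lines meeting }[x,y]\text{ with direction in }\angle(y-x,e)\}. \tag{5}$$

Let $\psi$ be $\phi$ or one of the $u_e$, and let $I$ be an arc with endpoints in $\Theta$. For $z\in\ell$, let $s$ be the signed $\rho$-distance from $x$ to $z$. One-dimensional differentiation gives, for $m_\ell$-almost every $x$, as $z\to x$,

$$
\begin{aligned}
\psi(z)-\psi(x)&=s\,\partial_\ell\psi(x)+o(|s|),\\
\mu\{\text{lines meeting }[x,z]\text{ with direction in }I\}&=|s|\,\nu_{\ell,x}(I)+o(|s|).
\end{aligned} \tag{6}
$$

Also $|\partial_\ell\phi(x)|=1$, since $s$ is the arc length of $\phi|_\ell$. These derivatives are Borel functions of $(\ell,x)$, being limits of difference quotients. At almost every crossing, all these statements hold along both lines, and (5) yields

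$$a(e):=\partial_\ell u_e(x)=1-2\nu_{\ell,x}(\angle(v,e)),\qquad b(e):=\partial_k u_e(x)=1-2\nu_{k,x}(\angle(w,e)). \tag{7}$$

In particular $|a|,|b|\le1$, with $a(e)\to1$ as $e\to v$ and $b(e)\to1$ as $e\to w$.

The functions $a,b$ are linearly independent at almost every crossing. Otherwise $a=\pm b$, so the two one-sided limits of $a$ at $w$ are both $1$ or both $-1$. By (7), one of the closed arcs $\angle(v,w)$ and $\angle(w,-v)$ is then $\nu_{\ell,x}$-null. For a direction drawn from $\nu_{\ell,x}$, this has probability zero.

**Step 2: coordinates.** By the theorems of Egorov and Lusin, almost all crossings are covered by countably many compact sets $E$ with the following property. On $E$, the orientations and all derivatives in (6) are continuous, and each of the countably many expansions (6) is uniform along both lines.

Fix such an $E$ and a base crossing in the support of $(\mu\otimes\mu)|_E$ at which $a,b$ are independent. Almost every crossing qualifies. From now on $v,w,a,b$ refer to the base crossing, and $\nu,\nu'$ are its two conditional laws. Let $L_\psi$ be the linear map on $\mathbb R^2$ that sends $V=(1,0)$ and $W=(0,1)$ to the derivatives of $\psi$ along its two lines. By independence, there is a map $U:S\to\mathbb R^2$, whose components are linear combinations of two of the $u_e$, with $L_U=\mathrm{id}$.

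Let $E_\delta$ be the closed $\delta$-neighborhood of the base crossing in $E$, and let $X_\delta$ be the compact set of its crossing points. Below, $o(\cdot)$ refers to $\delta\to0$ and is uniform over $E_\delta$.

Take $(\ell,k),(\ell',k')\in E_\delta$, crossing at $x,x'$, and put $z=\ell\cap k'$. Let $s$ be the signed $\rho$-distance from $x$ to $z$ along $\ell$, and $t$ that from $z$ to $x'$ along $k'$. Write $\Delta\psi=\psi(x')-\psi(x)$. Applying (6) at $x$ along $\ell$ and at $x'$ along $k'$ gives

$$\Delta\psi=L_\psi(s,t)+o(|s|+|t|).$$

This requires no regularity at $z$. In particular $\Delta U=(s,t)+o(|s|+|t|)$. So, for small $\delta$,

$$\Delta\psi=L_\psi\Delta U+o(|\Delta U|),\qquad \rho(x,x')\le|s|+|t|\le2|\Delta U|. \tag{8}$$

The set $U(X_\delta)$ has positive area. Indeed, fix $(\ell,k)$ and suppose $|\Delta U|\le\varepsilon$. Then $k'$ crosses $\ell$ within $\rho$-distance $2\varepsilon$ of $x$. Exchanging the two crossings, $\ell'$ crosses $k$ within the same distance of $x$. By (2), these pairs $(\ell',k')$ have measure at most $16\varepsilon^2$. The image under $U$ of the nonzero measure $(\mu\otimes\mu)|_{E_\delta}$ is therefore bounded by a multiple of Lebesgue measure.

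**Step 3: curved competitors.** We claim that

$$|L_{u_e}\xi|\le|L_\phi\xi|\qquad(e\in\Theta,\ \xi\in\mathbb R^2). \tag{9}$$

By continuity, assume that both coordinates of $\xi$ are nonzero. By Fubini's theorem, there is $o\in\mathbb R^2$ for which the compact set $J=\{\tau:o+\tau\xi\in U(X_\delta)\}$ has positive measure. Near a density point, choose $\tau_0<\tau_1$ in $J$ with

$$|[\tau_0,\tau_1]\setminus J|\le\delta(\tau_1-\tau_0).$$

For $\tau\in J\cap[\tau_0,\tau_1]$, choose $x(\tau)\in X_\delta$ with $U(x(\tau))=o+\tau\xi$.

For small $\delta$ and $\tau<\tau'$, the numbers $s,t$ belonging to $x(\tau),x(\tau')$ have the signs of the coordinates of $\xi$. Thus $x(\tau')-x(\tau)$ is a positive combination of vectors close to $\pm v$ and $\pm w$, with fixed signs. All these differences lie in one closed cone of opening less than $\pi$. The closure $Y\subset X_\delta$ of the chosen points is consequently a Lipschitz graph over a compact subset of a line. The parameter $\tau$, read off from $U$, is continuous and nondecreasing along $Y$.

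Fill the gaps of $Y$ with segments to obtain a rectifiable path $\gamma$ from $x(\tau_0)$ to $x(\tau_1)$. The increments of $\tau$ across the gaps sum to at most $\delta(\tau_1-\tau_0)$. By (8), the inserted segments have total $\rho$-length at most $2\delta(\tau_1-\tau_0)$.

Any partition of $\gamma$ can be refined so that each step either stays in an inserted segment or joins two points of $Y$. Applying (8) to steps of the second kind gives

$$\Lambda(\gamma)\le(|L_\phi\xi|+o(1))(\tau_1-\tau_0).$$

On the other hand, straightness and (8) give

$$\Lambda(\gamma)\ge\rho(x(\tau_0),x(\tau_1))\ge|\Delta u_e|\ge(|L_{u_e}\xi|-o(1))(\tau_1-\tau_0).$$

Letting $\delta\to0$ proves (9).

**Step 4: absence of atoms.** The forms $L_{u_e}$ span the dual plane. So by (9), $\|\xi\|=|L_\phi\xi|$ is a Euclidean norm. Write $\langle\cdot,\cdot\rangle$ for its inner product, and define $G(e)$ by $L_{u_e}=\langle G(e),\cdot\rangle$. Then

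$$\|G(e)\|\le1,\qquad\|V\|=\|W\|=1,\qquad a=\langle G,V\rangle,\qquad b=\langle G,W\rangle.$$

As $e\to w$ from either side, $b(e)\to1$, which forces $G(e)\to W$. Hence $a$ has no jump at $w$, and $\nu$ has no atom there.

This holds at almost every crossing. Integrating over the direction of $k$ shows that the sum of the squared atoms of $\nu_{\ell,x}$ vanishes for almost every $(\ell,x)$. By symmetry, we may assume that both $\nu$ and $\nu'$ are atomless. Then $a$, $b$ and $G$ extend to continuous odd functions on the circle, and $G(v)=V$.

**Step 5: directions.** Consider a sequence of pairs $x,x'\in X_\delta$, with $\delta\to0$ and $\Delta U\ne0$. We claim that

$$\frac{x'-x}{|x'-x|}\to e\quad\text{and}\quad\frac{\Delta U}{\|\Delta U\|}\to\xi\qquad\Longrightarrow\qquad G(e)=\xi. \tag{10}$$

Take a short arc $I$ with endpoints in $\Theta$ and with $e$ in its interior, and take $e'\in I\cap\Theta$. Every line meeting $[x,x']$ meets $[x,z]$ or $[z,x']$. By (5) and (6), eventually

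$$\rho(x,x')-\Delta u_{e'}\le2\big(\nu(I)+\nu'(I)+o(1)\big)(|s|+|t|).$$

Moreover $\rho(x,x')\ge|\Delta\phi|=(1+o(1))\|\Delta U\|$. Hence

$$1-\langle G(e'),\xi\rangle\le C\big(\nu(I)+\nu'(I)\big),$$

with $C$ independent of $I$. Shrinking $I$ gives $\langle G(e),\xi\rangle\ge1$, which proves (10).

**Step 6: linearity.** Since $U(X_\delta)$ has a density point, it contains a translated and rescaled copy of an arbitrarily small perturbation of any finite configuration. For two-point configurations, (10) shows that $G$ attains every unit vector.

The function $a$ is monotone on each half circle from $v$ to $-v$. It thus takes all but countably many values in $(-1,1)$ exactly twice. Each such value equals $\langle\xi,V\rangle$ for two unit vectors $\xi$, and $G$ attains both. Therefore all but countably many unit vectors $\xi$ have a unique preimage $\Psi(\xi)$. On this set, $\Psi$ is odd and injective, and it is continuous by compactness.

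Fix $\xi_0$ in the domain of $\Psi$. Choose linear coordinates in the two planes so that $\xi_0$ and $\Psi(\xi_0)$ are vertical. Then $\Psi$ induces a continuous injective map $g$ between finite slopes, defined outside a countable set. For $h,h'\ne0$, consider

$$P_1=(0,0),\quad P_2=(0,-h),\quad P_3=(1,\sigma),\quad P_4=(1,\sigma+h'),$$

where $g$ is defined at $\sigma$, $\sigma+h$, $\sigma+h'$ and $\sigma+h+h'$. Approximate this configuration in $U(X_\delta)$ as above, and choose four preimages in $X_\delta$. Translate and rescale them to unit diameter, and pass to a limit $P_1',\dots,P_4'$ as $\delta\to0$.

By (10), $P_2'-P_1'$ and $P_4'-P_3'$ are vertical or zero. Each of the other four differences is zero or has the finite slope prescribed by $g$. The two pairs have nonzero horizontal separation, since otherwise all four points would coincide. Comparing heights now gives

$$g(\sigma)+g(\sigma+h+h')=g(\sigma+h)+g(\sigma+h').$$

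So $g(\sigma+h)-g(\sigma)$ is independent of $\sigma$. As a function of $h$ it is additive and measurable, hence linear. Thus $g$ is affine and nonconstant.

It follows that $G(e)=\pm Be/\|Be\|$ outside a countable set, for an invertible linear map $B$. By continuity this holds everywhere with one sign, which we absorb into $B$. Let $\alpha$ be the angle between $Bv$ and $Be_\theta$ for $\langle\cdot,\cdot\rangle$. Then (7) reads $1-2\nu(\angle(v,e_\theta))=\cos\alpha$, so $d\nu=\frac12\sin\alpha\,|d\alpha|$. Up to positive constant factors, $\sin\alpha$ equals $|\det(v,e_\theta)|/\|Be_\theta\|$, and $|d\alpha|$ equals $d\theta/\|Be_\theta\|^2$. This is (3). ∎

### Proof of Lemma 4

**Case 1: the crossings have measure zero.** They form an open set, so no two lines in the support of $\mu$ cross in $S$. By (2), $f$ is constant on the part in $S$ of each such line. The union of these lines is closed in $S$, and $f$ is locally constant outside it. Hence $f$ is laminar.

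**Case 2: the crossings have positive measure.** Call $\ell$ *regular* if $m_\ell\ne0$ and (3) holds $m_\ell$-almost everywhere. By Lemma 3 there is a regular line $\ell$. For it, $\mu|_{[\ell]}$ has the same null sets as $m_\ell\otimes d\theta$.

Let $\ell'\ne\ell$ be any line meeting $S$. From a point $x\in\ell\setminus\ell'$, the chord $\ell'\cap S$ is parametrized diffeomorphically by an interval of directions. Since $m_\ell$ has no atoms,

$$\text{the image of }\mu|_{[\ell]\cap[\ell']}\text{ on }\ell'\cap S\text{ is equivalent to Euclidean length.} \tag{11}$$

In particular $m_{\ell'}\ne0$. So $\mu$-almost every line is regular.

Now let $\ell'$ be regular too, so that $\mu|_{[\ell']}$ is equivalent to $m_{\ell'}\otimes d\theta$. By (11), length is absolutely continuous with respect to $m_{\ell'}$. Hence $d\theta\,dp\ll\mu$ on $[\ell']$, and Lebesgue-almost every line of $[\ell']$ is regular. The singular part of $\mu|_{[\ell']}$ is carried by lines through a subset of $\ell'$ of length zero. By (11), it has no mass in $[\ell]$. Thus $\mu$ is equivalent to $d\theta\,dp$ on $[\ell]\cap[\ell']$, for any two distinct regular lines.

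For any line $k$ meeting $S$, the set $[k]\cap[\ell']$ is open and nonempty. It contains two distinct regular lines $\ell_1,\ell_2$, and $[\ell_1]\cap[\ell_2]$ is a neighborhood of $k$. Consequently $\mu=h\,d\theta\,dp$ with $h>0$ almost everywhere.

*Identifying the density.* In terms of Euclidean arc length $s$ on a line of direction $v$, we have $d\theta\,dp=|\det(v,e_\theta)|\,d\theta\,ds$. Compare this with (3). For almost every $x\in S$, we obtain a positive definite form $q_x$ with

$$h(x+\mathbb Re_\theta)=q_x(e_\theta)^{-3/2}\quad\text{for almost every }\theta.$$

Therefore $q_x(y-x)=q_y(y-x)$ for almost every pair $(x,y)$. Call such pairs compatible.

Put $\hat x=(x,1)\in\mathbb R^3$. Define a quadratic form on the plane $\hat x^\perp$ by $H_x(\hat x\times(v,0))=q_x(v)$. Compatibility says that $H_x=H_y$ on $\hat x^\perp\cap\hat y^\perp$. By Fubini's theorem, choose three noncollinear points $y_i$ that are compatible with each other and with almost every $x$.

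In a suitable basis, the $\hat y_i^\perp$ are the coordinate planes, and the forms $H_{y_i}$ agree on the axes. They therefore extend to one quadratic form on $\mathbb R^3$. For almost every $x$, this form agrees with $H_x$ on three distinct lines through $0$ in $\hat x^\perp$, hence on that whole plane. Since $\hat x\times(v,0)=(-v_2,v_1,\det(x,v))$, there is a quadratic form $H$ with

$$q_x(v)=H(v,\det(x,v)),\qquad h=H(e_\theta,p)^{-3/2}$$

almost everywhere. Use the first formula to define $q_x$ for every $x\in S$.

The smooth function $H(e_\theta,p)$ is nonnegative on the open set of lines meeting $S$. At a zero it would vanish to second order, and $h$ would not be locally integrable. Hence every $q_x$ is positive definite. As in (4), $\rho$ is the length of segments for

$$\int_0^\pi|\det(v,e_\theta)|\,q_x(e_\theta)^{-3/2}\,d\theta=\frac{2\sqrt{q_x(v)}}{\det q_x}. \tag{12}$$

To evaluate the integral, substitute the angle measured by $q_x$ for $\theta$.

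*Normal form.* Put the origin anywhere in $S$ and complete the square:

$$H(v,p)=|A(v+pb)|^2+\kappa(\det A)^2p^2,$$

with $A$ invertible and $b\in\mathbb R^2$. For $\beta=\det(\cdot,b)$ we have $\det(x,v)\,b=\beta(x)v-\beta(v)x$. So $q_x(v)$ is the expression under the root in (1).

The map $v\mapsto(1+\beta(x))v-\beta(v)x$ fixes $x$ and has determinant $1+\beta(x)$. The formula for the determinant of a rank-one update then gives $\det q_x=(\det A)^2Q(x)$. Hence $Q>0$, and (12) is a positive constant $c$ times (1). Replacing $(A,\kappa)$ by $(cA,\kappa/c^2)$ absorbs the constant. ∎

### Proof of Theorem 1

By Lemma 2, exactness at any $\lambda\in[0,1)$ implies straightness. Straightness implies (b), because segments minimize both terms among rectifiable paths, and other paths have infinite cost. It remains to show that straightness is equivalent to (c), and to bound $r$.

**(c) implies straightness.** In the Cayley–Klein case, $\Pi$ sends segments to minimizing geodesics.

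Let $f$ be laminar, and take a partition $x=z_0,\dots,z_m=y$ of a segment on which $f$ is not constant. Delete interior points until consecutive values differ. Slide each interior $z_i$ towards $y$ for as long as $f$ remains constant. Neither operation changes $\sum_i|\phi(z_i)-\phi(z_{i-1})|$.

Each interior $z_i$ now lies on a hyperplane $H_i$ as in Definition 2, transversal to the segment. Consecutive sections $H_i\cap S$ are disjoint and connected, so $H_{i+1}$ separates $H_i\cap S$ from $y$. Every path $\gamma$ from $x$ to $y$ therefore meets these hyperplanes in order. This gives $\Lambda(\gamma)\ge\sum_i|\phi(z_i)-\phi(z_{i-1})|$, and hence $\Lambda(\gamma)\ge\rho(x,y)$.

**Straightness implies (c).** Since $\rho$ is a pseudometric that is additive along segments, the sets $\{y:\rho(o,y)=0\}$ are convex. Thus

$$N_o=\{v:\rho(o-tv,o+tv)=0\text{ for some }t>0\}$$

is a linear subspace. By Lemma 4, the restriction of $f$ to a plane through $o$ is laminar if and only if the plane contains a nonzero direction of $N_o$.

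*Suppose all planar restrictions are laminar.* Let $f$ not be locally constant at $o$. Then $N_o$ is a proper subspace that meets every two-dimensional subspace nontrivially, so it is a hyperplane. Take $0\ne v\in N_o$ and $e\notin N_o$. In the plane $o+\operatorname{span}(v,e)$, the classifier is not locally constant at $o$. It is therefore constant on a full chord through $o$, whose direction must be $v$. Hence $f$ is constant on $(o+N_o)\cap S$, and $f$ is laminar.

*Suppose some planar restriction is not laminar.* Put the origin at a point of $S$ in that plane. Then $N=N_0$ has codimension at least two. Lemma 4 provides data $(A,\beta,\kappa)$ on every two-dimensional subspace that meets $N$ trivially. Every $y\notin N$ lies in such a subspace, and for small $t>0$,

$$\frac d{dt}\rho(0,ty)=\frac{|Ay|}{(1+t\beta(y))^2+\kappa t^2|Ay|^2}.$$

The left side determines $|Ay|^2$, $\beta(y)$ and $\kappa$. These are therefore well-defined functions of $y\in\mathbb R^D\setminus N$, homogeneous of degrees $2$, $1$ and $0$.

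Each is a polynomial of degree at most two on every line $y+\mathbb Re$ with $e\notin N+\mathbb Ry$. Given $y$, choose a basis of such vectors $e$. On a small box around $y$, each function is a polynomial of degree at most two in every coordinate separately. By Lagrange interpolation it is a polynomial on that box. Since $\mathbb R^D\setminus N$ is connected, each function is one polynomial throughout. By homogeneity we obtain a global form $|Ay|^2$, with $A$ of rank $r\ge2$, a linear form $\beta$ and a constant $\kappa$.

With these data, $Q>0$ on $S\setminus N$, and

$$\rho(x,y)=\int_0^1F(x+t(y-x),y-x)\,dt \tag{13}$$

whenever $x,y$ are linearly independent modulo $N$. Such pairs are dense. By continuity, (13) holds for all pairs near $0$, which shows that $A$ vanishes on $N$.

Suppose $Q(y_0)\le0$ for some $y_0\in S\cap N$. Then the affine map $(1+\beta,A)$ vanishes at $y_0$. Contractions towards $y_0$ multiply this map by positive constants, so they preserve $\Pi$. They also preserve independence modulo $N$. By (13), pairs at a fixed positive $\rho$-distance would converge to $y_0$, contradicting continuity.

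Thus $Q>0$ on $S$, and (13) holds for all pairs. In other words, $\rho(x,y)$ is the distance from $\Pi(x)$ to $\Pi(y)$. For every subarc of a rectifiable path, with endpoints $x,y$, the number $\rho(x,y)$ lies between $|\phi(x)-\phi(y)|$ and the $\Lambda$-length of the subarc. Summing over partitions shows that $\Lambda(\gamma)$ is the length of $\Pi\circ\gamma$. Hence $f$ is Cayley–Klein.

**The rank.** In the Cayley–Klein case $\phi$ is locally Lipschitz. By the theorems of Rademacher and Fubini, $|D\phi(x)v|=F(x,v)$ for almost every $x$ and all $v$. Near $0$, the form $F(x,\cdot)^2$ has rank at least $r$. Since $\phi$ takes values in a sphere in $\mathbb R^K$, we get $r\le K-1$. ∎

### Proof of Corollary 1

(i) A component with compact closure in $S$ contains a point at which $f$ is not locally constant. Through this point passes a full chord of $S$ on which $f$ is constant. For laminar $f$ this follows from the definition. For Cayley–Klein $f$, the fibers of $\Pi$ are sections of $S$ by affine subspaces of dimension at least $D-r\ge1$. The chord lies in the component, contradicting compactness.

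(ii) Let $f$ be laminar and nonconstant. If two of its hyperplanes were not parallel, every other one would meet one of them. Then $f$ would take a single value on all of them, and hence everywhere by continuity. So they are parallel, and $f$ depends on one linear feature.

Let $f$ be Cayley–Klein. If $\kappa\le0$, positivity of $Q$ on $\mathbb R^D$ forces $\beta=0$ and then $\kappa=0$. This gives $\rho(x,y)=|A(x-y)|$. If $\kappa>0$, it forces $\beta$ to vanish on $\ker A$, and $\rho$ is $\kappa^{-1/2}$ times the angle between values of $X=(1+\beta,\sqrt\kappa A)$. In both cases $f(x)$ depends only on $Ax$. ∎

### Proof of Theorem 2

By Lemma 2, $\rho$ is a pseudometric. It is locally Lipschitz, and at each fixed $x$,

$$\rho(x,x+h)=|\phi(x+h)-\phi(x)|+o(|h|).$$

This is clear for $C^1$ logits. Piecewise affine logits are affine on all sufficiently short segments starting at $x$, and $\phi$ is a smooth function of the logits, so it holds for them too.

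For a Lipschitz path $\gamma$, the Lipschitz function $t\mapsto\rho(\gamma(0),\gamma(t))$ therefore has derivative at most $|(\phi\circ\gamma)'|$ almost everywhere. Integrating shows that $f$ is straight, so Theorem 1 applies.

Suppose that $z$ is piecewise affine and $f$ is Cayley–Klein. Choose a segment of positive $F$-length inside one affine piece, with logits $b_k+ta_k$. On this segment,

$$|\phi'|^2=\tfrac18\operatorname{Var}_t(a),$$

where the variance refers to probabilities proportional to $e^{b_k+ta_k}$. The numerator of (1) is constant along a line. Hence $Q(t)^2\operatorname{Var}_t(a)$ equals a positive constant on an interval, and by analyticity for all real $t$. But $Q$ is a polynomial and the variance decays exponentially as $t\to\infty$, a contradiction. ∎

### Proof of Theorem 3

**Upper bound.** Along a segment the prediction has the form $p_k(t)\propto p_k(0)e^{ta_k}$. Order the classes so that $a_1\le\dots\le a_K$. Put $\delta_j=a_{j+1}-a_j$ and $P_j=\sum_{k>j}p_k$, so that $a=a_1+\sum_j\delta_j\mathbf 1_{\{k>j\}}$.

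These indicators are pairwise nonnegatively correlated. Therefore

$$P_j'=\operatorname{Cov}_t(\mathbf 1_{\{k>j\}},a)\ge\delta_jP_j(1-P_j).$$

The triangle inequality for standard deviations gives

$$|(\sqrt p\,)'|=\tfrac12\sqrt{\operatorname{Var}_t(a)}\le\tfrac12\sum_{j=1}^{K-1}\delta_j\sqrt{P_j(1-P_j)}\le\sum_{j=1}^{K-1}\big(\arcsin\sqrt{P_j}\,\big)'.$$

The quantity $\arcsin\sqrt{P_j}$ is the spherical distance from $\sqrt p$ to a coordinate subsphere. Its increment is thus at most the length of $\sqrt f\circ\gamma$, for any path $\gamma$ with the same endpoints. Hence $\rho(x,y)\le(K-1)\Lambda(\gamma)$. Adding the Euclidean terms proves the bound.

**Sharpness.** Let $f(x)=\operatorname{softmax}(Tx)$ on $\mathbb R^K$. Consider the segment with logits $R(kt-k^2/2)$, for $1\le t\le K$. At $t=k$, the prediction tends to the $k$-th vertex of the simplex as $R\to\infty$. So the spherical length of $\sqrt f$ along the segment is at least $(K-1)\pi/2-o(1)$.

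The great-circle arc between its endpoints has length at most $\pi/2$ and stays in the open positive orthant. It lifts to a smooth path between the two logit vectors. For fixed $R$, the corresponding input path has Euclidean length $O(1/T)$. Letting first $T\to\infty$ and then $R\to\infty$ makes $\bar d_\lambda/d_\lambda$ tend to $K-1$. ∎
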